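# Permutation Martingales for Shuffled Bandits, with Applications to Optimal Sequential Tests and Confidence Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-uniform inequalities that pool evidence over $K$ adaptively sampled arms have thresholds that grow linearly with $K$. This paper removes that cost for all questions that are symmetric in the arms. The only requirement on the sampling rule is that the arm labels are shuffled once before it starts. We replace the self-normalised sum by an entropic transport cost, which is a convex function of the histogram of the means. We prove a deviation inequality for it in which $K$ is replaced, up to logarithms, by the number of arms that the data can tell apart. We also prove a converse: under every sampling rule, no test of any symmetric hypothesis extracts more evidence than this statistic, up to the same term. That term cannot be improved beyond logarithms. We obtain stopping rules and confidence intervals that compete with all valid procedures, non-asymptotically and on every instance.

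## 1 Introduction

A learner who samples several sources adaptively must eventually say what the data prove. In this paper we look for a measure of evidence that is valid at all times and under all sampling rules. We also want it to be unimprovable at a fixed confidence level, however many sources there are.

We work with $K$ arms from a one-dimensional exponential family, with means $\mu=(\mu_1,\dots,\mu_K)$. Let $N_a(t)$ and $\hat\mu_a(t)$ be the count and empirical mean of arm $a$, and let $d$ be the Kullback–Leibler divergence. Kaufmann and Koolen (2021) proved that, under any sampling rule,

$$
\mathbb P\Big(\exists t:\ \sum_{a=1}^K\big[N_a(t)\,d(\hat\mu_a(t),\mu_a)-3\ln(1+\ln N_a(t))\big]\ge K\,\mathcal C(x/K)\Big)\le e^{-x},\tag{1}
$$

where $\mathcal C(0)>0$ and $\mathcal C(u)\sim u$ for large $u$. Tests at level $\delta$ built on (1) are first-order optimal once $\ln(1/\delta)$ outweighs $K$. Before that point the number of arms dominates the threshold. Wilks' theorem shows that this is unavoidable for the statistic in (1), so progress requires a different statistic.

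Many questions depend on $\mu$ only through its *histogram* $G_\mu=\frac1K\sum_a\delta_{\mu_a}$. The minimum, the average, the quantiles and the number of arms above a threshold are examples. For such questions we *shuffle* the arms with a random permutation that is hidden from the sampling rule. Our first contribution is a convex function $Z_t$ of the histogram, computed from counts and empirical means alone, such that under any sampling rule

$$
\mathbb P\Big(\exists t:\ \sqrt{Z_t(G_\mu)}\ge\sqrt x+\tilde O(\sqrt{m_t})\Big)\le e^{-x}.\tag{2}
$$

Here $m_t$ is the largest number of arms whose unit-level likelihood intervals are pairwise disjoint, and $\tilde O$ hides logarithms. We always have $m_t=O(\min\{K,t^{1/3}\})$. It is bounded when each arm has been pulled a bounded number of times, and it is $\tilde O(k)$ when the means take $k$ distinct values.

A small threshold is only useful if the statistic stays large on false hypotheses. Our second contribution shows that it is as large as it can be. Suppose that *any* test of *any* set $\mathcal G$ of histograms, with type I error $e^{-y}$, rejects at time $\tau$. Then, with high probability,

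$$
\inf_{G\in\mathcal G}\sqrt{Z_\tau(G)}\ \ge\ \sqrt y-\tilde O(\sqrt{m_\tau}).\tag{3}
$$

The competing test may be tailored to the hypothesis, the sampling rule and the true histogram, and it may use the order of the observations. Together, (2) and (3) determine how much evidence adaptive data hold about a symmetric question. The degrees of freedom to be paid are the distinguishable arms.

### 1.1 Novelty of the Deviation Results

Inequalities that sum evidence over arms are due to Magureanu et al. (2014) and Kaufmann and Koolen (2021). Both pay for every arm in the sum. The latter paper multiplies one mixture martingale per arm. Our martingale is a mixture of permanents and does not factorise.

Averaging over a hidden permutation goes back to Robbins (1951). The closest results concern non-adaptive data:

- Chen and Wang (2019) find the optimal test between two *given* histograms and show that the generalized likelihood ratio (GLR) test is suboptimal.
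- Han and Niles-Weed (2024) and Liang and Han (2025) bound the $\chi^2$ divergence between permutation mixtures and product measures.
- Anari et al. (2021) approximate permanents of low non-negative rank by matrix scaling.
- Acharya et al. (2017) and Han and Shiragur (2021) show that profile maximum likelihood competes with all estimators of symmetric properties of a discrete distribution. Their results inspired the form of (3).

For sequential data, Waudby-Smith and Ramdas (2020) use mixture martingales for noiseless sampling without replacement. Adusumilli et al. (2026) show that likelihood-based empirical Bayes estimation remains valid across many adaptive experiments. To our knowledge, neither (2) nor (3) was known for fixed means and arbitrary sampling rules.

The main new step is Lemma 11. It shows that the likelihoods of all $K$ arms can be replaced from below by functions in one low-dimensional space, whatever the data.

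### 1.2 Applications to Sequential Learning

**Related work on bandits.** Garivier and Kaufmann (2016) showed that GLR stopping, with a suitable sampling rule, is optimal for best arm identification as $\delta\to0$. This asymptotic theory now covers very general problems (Kaufmann and Koolen, 2021; Degenne and Serré, 2026). At fixed $\delta$, the usual benchmark averages over the labellings of an instance (Simchowitz et al., 2017), as our shuffle does. For best arm identification, that benchmark was recently determined up to constants (Aronow et al., 2026).

**Our contributions.** Section 4 gives a stopping rule for symmetric identification problems, including those whose answers name arms. With any sampling rule, it stops no later than any competitor run at a slightly smaller risk. Section 5 shows that projecting one confidence region gives near-optimal intervals for all symmetric functions at once. For these functions, this answers Kaufmann and Koolen's question of which region should be projected.

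**Illustration on a simple example.** Suppose we must decide whether the average of $K$ Bernoulli means is above or below $1/2$, and all of them equal $3/4$. The GLR statistic is zero until half of the arms have been pulled, because the unseen arms could move the average to either side. No choice of threshold or sampling rule changes this. With our statistic and a fresh arm in each round, Theorem 8 applied to a Hoeffding test shows that $O(\ln(K/\delta))$ samples suffice with probability $1-\delta$, provided that number is at most $K$.

## 2 Martingales and Permanents for Shuffled Bandit Models

In this section we define the model and the statistic. We then develop tools that apply when the likelihood functions of all arms lie in a common space of small dimension.

### 2.1 Shuffled Exponential Family Bandits

There are $K\ge2$ arms, with densities $e^{\theta x-\psi(\theta)}$ from a non-degenerate exponential family. The natural parameters lie in a compact interval $\Theta$ in the interior of the natural parameter space, so the means lie in $I=\dot\psi(\Theta)$. We use a mean $\lambda$ and its natural parameter $\theta$ interchangeably. Constants $C$ depend only on the family and on $I$.

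A uniform random permutation $\sigma$ is drawn once. Pulling label $a$ then returns a sample with mean $\mu_{\sigma(a)}$. The sampling rule is any randomised function of the past labels and observations. It may have been designed with knowledge of $\mu$, but it does not see $\sigma$. We write $\mathbb P_\mu$ for the resulting law, and $\mathcal F_t$ for the information in the rule's random seed and the first $t$ rounds.

If a rule already treats labels symmetrically, then the shuffle does not change the probability of any label-invariant event. For such rules, Theorem 5 below holds without shuffling.

Let $S_a(t)$ be the sum of the observations of label $a$. Dropping $t$ from the notation, define

$$
c_a(\lambda)=\max_{\theta'\in\Theta}\{\theta'S_a-N_a\psi(\theta')\}-\{\theta S_a-N_a\psi(\theta)\},\qquad \ell_a=e^{-c_a}.
$$

When $\hat\mu_a\in I$ we have $c_a(\lambda)=N_a\,d(\hat\mu_a,\lambda)$. For functions $f=(f_1,\dots,f_K)$, a vector $\lambda$ and a set $E$ of permutations, let

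$$
\operatorname{per}^E_f(\lambda)=\frac1{K!}\sum_{\sigma\in E}\prod_a f_a(\lambda_{\sigma(a)}).
$$

We omit $E$ when it contains all permutations. Given $\sigma$, the likelihood of the history is proportional to $\prod_a\ell_a(\lambda_{\sigma(a)})$. Hence there are measures $Q_t$, depending on the sampling rule but not on $\lambda$, such that

$$
\mathbb P_\lambda(F,\ \sigma\in E)=\int_F\operatorname{per}^E_\ell(\lambda)\,dQ_t\qquad(F\in\mathcal F_t).\tag{4}
$$

We put $L_t=\operatorname{per}_\ell$, $L_t^*=\max_{I^K}L_t$ and $R_t(\lambda)=\ln(L_t^*/L_t(\lambda))$.

**Definition 1.** For a probability measure $G$ on $I$, let

$$
W_t(G)=\inf\Big\{\sum_{a=1}^K\Big[\int c_a\,dq_a+\mathrm{KL}(q_a\|G)\Big]\ :\ \frac1K\sum_aq_a=G\Big\},
$$

where the $q_a$ are probability measures, and let $Z_t(G)=W_t(G)-\inf_HW_t(H)$. The *resolution* $m_t$ is the largest number of pairwise disjoint intervals among the $I_a=\{\lambda\in I:c_a(\lambda)\le1\}$.

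Thus $W_t$ is the self-normalised sum for a randomised assignment of means to arms, plus the information cost of that assignment. It is convex because KL is jointly convex. For any closed interval $I'\subseteq I$,

$$
\inf_{G\text{ on }I'}W_t(G)=-\sup_{H\text{ on }I'}\ \sum_a\ln\int\ell_a\,dH.\tag{5}
$$

To see this, note that $\sum_a\mathrm{KL}(q_a\|H)$ is minimised over $H$ at the average of the $q_a$, and then minimise over each $q_a$ by Gibbs' principle. This link between entropic transport and mixture likelihoods was observed by Rigollet and Weed (2018).

### 2.2 From Permanents to Convex Programs

For a non-negative $K\times K$ matrix $B$, let

$$
w(B)=\min_A\sum_{a,b}A_{ab}\ln\frac{KA_{ab}}{B_{ab}},
$$

where $A$ ranges over doubly stochastic matrices. For $B_{ab}=\ell_a(\lambda_b)$ we have $w(B)=W_t(G_\lambda)$. Indeed, $A$ corresponds to $q_a=\sum_bA_{ab}\delta_{\lambda_b}$, and mass is best split evenly among equal $\lambda_b$. We write $\nu_r=\binom{K+r-1}{K}\le(K+1)^r$.

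**Lemma 2.** *Suppose the rows of $B$ lie in a space of dimension at most $r$ that contains the constants. Then*

$$
e^{-w(B)}\le\operatorname{perm}(B)/K!\le\nu_r\,e^{-w(B)}.
$$

*Proof.* We may assume that $B$ is positive. Otherwise add $\varepsilon$ to every entry and let $\varepsilon\downarrow0$, using compactness in $A$.

By Sinkhorn's (1964) theorem, $B_{ab}=u_aA_{ab}v_b$ with $A$ doubly stochastic and $u,v$ positive. The objective defining $w(B)$, evaluated at $A'$, equals
$$
K\ln K-\ln\prod_au_av_a+\sum_{a,b}A'_{ab}\ln(A'_{ab}/A_{ab}).
$$
It is therefore minimised at $A'=A$, and
$$
\operatorname{perm}(B)/K!=e^{-w(B)}\,K^K\operatorname{perm}(A)/K!.
$$
The lower bound is now van der Waerden's inequality $\operatorname{perm}(A)\ge K!/K^K$ (Egorychev, 1981; Falikman, 1981).

For the upper bound we adapt a Gaussian argument of Han and Niles-Weed (2024). The matrix $A$ has rank at most $r$ and operator norm one. Its singular value decomposition gives $x_a,y_b\in\mathbb R^r$ with $A_{ab}=x_a\cdot y_b$, such that $\sum_a|x_a\cdot g|^2$ and $\sum_b|y_b\cdot g|^2$ are both at most $|g|^2$ for all $g\in\mathbb C^r$. Let $g$ be a standard complex Gaussian vector. Wick's formula and the AM–GM inequality give

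$$
\operatorname{perm}(A)=\mathbb E\Big[\prod_a(x_a\cdot g)\prod_b\overline{(y_b\cdot g)}\Big]\le\frac{\mathbb E|g|^{2K}}{K^K}=\frac{K!\,\nu_r}{K^K}.\qquad\blacksquare
$$

Convex programs range over all probability measures, so we also need to pass back to histograms. Let $G_b$ be the law of the quantile $G^{-1}(\xi)$ for $\xi$ uniform on $(\frac{b-1}K,\frac bK)$. A *rounding* of $G$ is a vector $\lambda$ with $\lambda_b\in\operatorname{supp}G_b$ for all $b$. The only rounding of a histogram $G_\lambda$ is $\lambda$ sorted.

**Lemma 3.** *For any data, every $G$ has a rounding $\lambda$ with $L_t(\lambda)\ge e^{-W_t(G)}$.*

*Proof.* Draw $\lambda_b\sim G_b$ independently and put $B_{ab}=\int\ell_a\,dG_b$. Then $\mathbb EL_t(\lambda)=\operatorname{perm}(B)/K!\ge e^{-w(B)}$. It remains to show that $w(B)\le W_t(G)$.

Given feasible $q_a$, let $\varphi_a=dq_a/dG$. The matrix $A_{ab}=\frac1K\int\varphi_a\,dG_b$ is doubly stochastic. By the log-sum inequality,

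$$
\sum_a\Big[\int c_a\,dq_a+\mathrm{KL}(q_a\|G)\Big]=\frac1K\sum_{a,b}\int\varphi_a\ln\frac{\varphi_a}{\ell_a}\,dG_b\ge\sum_{a,b}A_{ab}\ln\frac{KA_{ab}}{B_{ab}}\ge w(B).\qquad\blacksquare
$$

### 2.3 Mixture Martingales with Spanning Priors

Let $\pi$ be a measure on $I^K$ of mass at most one. By (4),
$$
M_t^\pi=\int L_t\,d\pi\,\big/\,L_t(\mu)
$$
is a non-negative $\mathbb P_\mu$-martingale with $M_0^\pi\le1$. Ville's (1939) inequality gives $\mathbb P_\mu(\exists t:M^\pi_t\ge e^x)\le e^{-x}$.

We need priors for which the mixture is nearly as large as the maximum. For the converse, they must also be supported on an arbitrary hypothesis. We obtain them from barycentric spanners (Awerbuch and Kleinberg, 2008) and a dimension count familiar from de Finetti reductions (Christandl et al., 2009).

**Lemma 4.** *Let $\mathcal V$ be an $r$-dimensional space of bounded functions on a set $\mathcal X$, containing the constants, and let $\mathcal H\subseteq\mathcal X^K$ be non-empty. There is a probability $\pi_{\mathcal H,\mathcal V}$ with finite support in $\mathcal H$ such that*

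$$
\sup_{\mathcal H}F\le2\nu_r\int F\,d\pi_{\mathcal H,\mathcal V}
$$

*for every $F$ that is non-negative on $\mathcal H$ and lies in the span of $\{\operatorname{per}_f:f\in\mathcal V^K\}$.*

*Proof.* The map $f\mapsto\operatorname{per}_f$ is symmetric and multilinear. So the span, restricted to $\mathcal H$, has a basis $F_1,\dots,F_n$ with $n\le\nu_r$. Choose $\lambda^1,\dots,\lambda^n\in\mathcal H$ such that $|\det(F_i(\lambda^j))|$ is at least half of its supremum, which is finite and positive.

By Cramer's rule, each $\lambda\in\mathcal H$ has coefficients $|\alpha_j|\le2$ with $F(\lambda)=\sum_j\alpha_jF(\lambda^j)$ for all $F$ in the span. Take $\pi_{\mathcal H,\mathcal V}$ uniform on the $\lambda^j$. $\blacksquare$

## 3 A New Deviation Inequality and Its Converse

We first state the general results, then a version with explicit constants for Bernoulli arms. We discuss their sharpness before giving the proofs.

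### 3.1 Main Results

Let $C_0\ge1$ be the constant of Lemma 11, which depends only on the family and on $I$. Define the observable quantities

$$
h_t=\ln\Big(1+K+t+\sum_a|S_a(t)|\Big),\qquad D_t=C_0\,m_t\,h_t^3.
$$

**Theorem 5.** *For every sampling rule, every $\mu\in I^K$ and every $x>0$,*

$$
\mathbb P_\mu\Big(\exists t:\ \sqrt{Z_t(G_\mu)}\ge\sqrt x+2\sqrt{D_t}\Big)\le e^{-x}.
$$

In the converse, a test is a stopping time, and it rejects when it stops.

**Theorem 6.** *Fix a sampling rule and a non-empty set $\mathcal G$ of probability measures on $I$. Let $\tau$ be any stopping time such that $\mathbb P_\lambda(\tau<\infty)\le e^{-y}$ for all roundings $\lambda$ of members of $\mathcal G$. Then, for every $\mu\in I^K$ and $0\le z\le y$,*

$$
\mathbb P_\mu\Big(\tau<\infty,\ \ \inf_{G\in\mathcal G}\sqrt{Z_\tau(G)}<\sqrt{y-z}-2\sqrt{D_\tau}\Big)\le e^{-z}.
$$

When $\mathcal G$ consists of histograms, the assumption says exactly that the test has level $e^{-y}$. No convexity or regularity of $\mathcal G$ is needed. The next result, proved in Appendix B, bounds the resolution.

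**Proposition 7.** *We always have*
$$
m_t\le\min\big\{K,\ C(1+t)^{1/3},\ C(1+\max_aN_a(t))^{1/2}\big\}.
$$
*If $\mu$ takes $k$ distinct values, then with probability at least $1-\eta$ we have $m_t\le Ck\,h_t\,(h_t+\ln\frac1\eta)$ for all $t$.*

### 3.2 Explicit Results for Bernoulli Arms

For Bernoulli arms we can allow $I=[0,1]$, with $c_a(\lambda)=N_a\,d(\hat\mu_a,\lambda)$. Let $n_t=\max_aN_a(t)$ and

$$
\beta_t=2\ln\binom{K+n_t}{n_t}+\ln\big(2(n_t+1)(n_t+2)\big).
$$

**Theorem 8.** *For Bernoulli arms with $I=[0,1]$, under the remaining assumptions of Theorems 5 and 6,*

$$
\mathbb P_\mu\big(\exists t:Z_t(G_\mu)\ge x+\beta_t\big)\le e^{-x},\qquad
\mathbb P_\mu\big(\tau<\infty,\ \inf_{\mathcal G}Z_\tau<y-z-\beta_\tau\big)\le e^{-z}.
$$

For example, with $10{,}000$ arms and at most five pulls of each, $\beta_t\le87$.

### 3.3 Discussion

The two propositions in this section are proved in Appendix B.

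**The resolution term is necessary.**

**Proposition 9.** *Take unit-variance Gaussian arms and $I=[0,1]$. Let $k$ divide $K$, and pull every arm $256K^3$ times. There are instances $\lambda$ and $\mu^\omega$, $\omega\in\{\pm1\}^k$, each with $k$ distinct means, such that:*

1. *For each $\omega$, some test of $\lambda$ against $\mu^\omega$ has both error probabilities at most $2e^{-k/128}$.*
2. *Any test of $\lambda$ with power at least $1/2$ against every $\mu^\omega$ has level at least $\frac14e^{-k/512}$.*

Suppose some statistic satisfied Theorems 5 and 6 with $2\sqrt{D_t}$ replaced by a term that is at most $s$ with probability $0.9$ under each $\mu^\omega$. For large $k$, part 1 would then yield one test with power $1/2$ against all $\mu^\omega$ and level $e^{-x}$, where $\sqrt x\ge\sqrt{k/128}-2s-O(1)$. Part 2 forces $2s\ge\sqrt{k/512}-O(1)$. Since $D_t=\tilde O(k)$ here, the two theorems are jointly tight up to logarithms.

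**The shuffle is necessary.** Without it, no method based on counts and empirical means escapes the cost in (1).

**Proposition 10.** *Take Bernoulli arms with $I=[\frac13,\frac23]$ and no shuffle. Let $\mathcal J$ be an interval, computed from $(N_a,S_a)_{a\le K}$, that covers the average mean with probability $1-\delta$ under all instances, sampling rules and stopping times. Now let all means be $\frac12$. Pull each arm once, and pull it a second time with probability $\frac14$. Then $\mathcal J$ has length at least $1/33$ with probability at least $1-2\delta-o(1)$ as $K\to\infty$.*

On the same data, the interval of Section 5.1 has length $\tilde O(K^{-1/2})$.

### 3.4 Proofs

Likelihood functions do not in general lie in a small space. The next lemma, proved in Appendix A, shows that they have good minorants that do.

**Lemma 11 (low-rank minorants).** *There are a constant $C_0$, a countable family of finite-dimensional spaces $\mathcal V$ of bounded functions on $I$, each containing the constants, and weights with $\sum p(\mathcal V)\le1$, such that the following holds. Take any data, any $\lambda\in I^K$ and any non-empty set $E$ of permutations. Put $R=\ln(L_t^*/\operatorname{per}^E_\ell(\lambda))$. Then some $\mathcal V$ contains functions $0\le f_a\le\ell_a$ with*

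$$
\ln\frac{\operatorname{per}^E_\ell(\lambda)}{\operatorname{per}^E_f(\lambda)}+\ln\frac2{p(\mathcal V)}+\dim(\mathcal V)\ln(K+1)\ \le\ D_t+\sqrt{D_tR}.\tag{6}
$$

We combine it with the tools of Section 2.

**Lemma 12.**

*(a) Every non-empty $\mathcal H\subseteq I^K$ carries a countably supported measure $\pi_{\mathcal H}$ of mass at most one such that, for all data and all $\lambda\in\mathcal H$,*
$$
\int L_t\,d\pi_{\mathcal H}\ge L_t^*\exp\Big(-\big(\sqrt{R_t(\lambda)}+\sqrt{D_t}\big)^2\Big).
$$

*(b) For all $\lambda\in I^K$, $\sqrt{Z_t(G_\lambda)}\le\sqrt{R_t(\lambda)}+\sqrt{D_t}$.*

*(c) Every $G$ has a rounding $\lambda$ with $R_t(\lambda)\le Z_t(G)+D_t$.*

*Proof.* Let $\pi_{\mathcal H}=\sum_{\mathcal V}p(\mathcal V)\,\pi_{\mathcal H,\mathcal V}$. Given the data and $\lambda$, apply Lemma 11 with $E$ the set of all permutations. Write $R=R_t(\lambda)$ and $r=\dim\mathcal V$. By Lemma 4 and (6),

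$$
\int L_t\,d\pi_{\mathcal H}\ge p(\mathcal V)\int\operatorname{per}_f\,d\pi_{\mathcal H,\mathcal V}\ge\frac{p(\mathcal V)}{2\nu_r}\operatorname{per}_f(\lambda)\ge L_t^*\,e^{-R-D_t-\sqrt{D_tR}}.
$$

This proves (a). Next, $w$ is non-increasing in the entries of its argument, so Lemma 2 and (6) give

$$
W_t(G_\lambda)\le w\big((f_a(\lambda_b))_{a,b}\big)\le\ln\frac{\nu_r}{\operatorname{per}_f(\lambda)}\le-\ln L_t^*+R+D_t+\sqrt{D_tR}.\tag{7}
$$

Lemma 3 shows that $\inf W_t\ge-\ln L_t^*$, and (b) follows.

Applying (7) to a maximiser of $L_t$, where $R=0$, gives $\inf W_t\le-\ln L_t^*+D_t$. The rounding from Lemma 3 therefore satisfies $R_t(\lambda)\le\ln L_t^*+W_t(G)\le Z_t(G)+D_t$, which is (c). $\blacksquare$

**Proof of Theorem 5.** Take $\pi=\pi_{I^K}$. Lemma 12(a) at a maximiser of $L_t$ gives $M_t^\pi\ge e^{R_t(\mu)-D_t}$. By Ville's inequality, with probability at least $1-e^{-x}$ we have $R_t(\mu)<x+D_t$ for all $t$. Now apply Lemma 12(b). $\blacksquare$

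**Proof of Theorem 6.** Let $\mathcal H$ be the set of roundings of members of $\mathcal G$, and let $F$ be the event in the statement. On $F$, Lemma 12(c) provides $\lambda\in\mathcal H$ with $\sqrt{R_\tau(\lambda)}+\sqrt{D_\tau}\le\sqrt{y-z}$. Lemma 12(a) then gives
$$
L_\tau(\mu)\le L_\tau^*\le e^{y-z}\int L_\tau\,d\pi_{\mathcal H}.
$$
Integrate over $F\cap\{\tau=t\}$ against $Q_t$ and sum over $t$. By (4),

$$
\mathbb P_\mu(F)\le e^{y-z}\int\mathbb P_\lambda(\tau<\infty)\,d\pi_{\mathcal H}(\lambda)\le e^{-z}.\qquad\blacksquare
$$

**Proof of Theorem 8.** Every $\ell_a$ lies in the space $\mathcal V_n$ of polynomials of degree at most $n=n_t$. We may therefore take $f=\ell$ and $p(\mathcal V_n)=1/((n+1)(n+2))$. With $\nu=\binom{K+n}{n}$, the three parts of Lemma 12 become

$$
\int L_t\,d\pi_{\mathcal H}\ge\frac{p(\mathcal V_n)}{2\nu}L_t(\lambda),\qquad Z_t(G_\lambda)\le R_t(\lambda)+\ln\nu,\qquad R_t(\lambda)\le Z_t(G)+\ln\nu.
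$$

The two preceding proofs now give the claim. If some means are $0$ or $1$, then $M_t^\pi$ is a supermartingale, which suffices for Ville's inequality. $\blacksquare$

## 4 Optimal Sequential Testing at a Fixed Confidence Level

In this section we turn the deviation results into stopping rules. A procedure is *$\delta$-correct* if, on every instance of the problem, it stops with a wrong answer with probability at most $\delta$. An algorithm that is $\delta$-correct without the shuffle remains so with it. All such algorithms are therefore among our competitors.

### 4.1 Questions about the Histogram

By Theorem 5, the convex sets

$$
\mathcal C_t(\delta)=\Big\{G:\ \sqrt{Z_t(G)}<\sqrt{\ln(1/\delta)}+2\sqrt{D_t}\Big\}
$$

contain $G_\mu$ at all times with probability at least $1-\delta$. Let $\mathcal O_1,\dots,\mathcal O_J$ be disjoint sets of histograms. Define $\tau_\delta$ as the first time at which $\mathcal C_t(\delta)$ meets at most one of them. We answer that one, or arbitrarily if there is none. This rule is $\delta$-correct under every sampling rule.

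We compare it with a competitor of risk $e^{-y}$ that stops at time $\tau$, on the event

$$
\mathcal E=\Big\{\tau<\infty,\ \ \sqrt{y-z}\ge\sqrt{\ln(1/\delta)}+4\sqrt{D_\tau}\Big\}.\tag{8}
$$

**Corollary 13.** *For any $e^{-y}$-correct competitor with the same sampling rule, any instance $\mu$ of the problem and $0\le z\le y$, we have $\mathbb P_\mu(\mathcal E,\ \tau<\tau_\delta)\le e^{-z}+e^{-y}$.*

*Proof.* Let $G_\mu\in\mathcal O_i$. Apply Theorem 6 to $\mathcal G=\bigcup_{j\ne i}\mathcal O_j$ and to the time at which the competitor answers $i$. The competitor gives another answer with probability at most $e^{-y}$. $\blacksquare$

So the loss in the exponent of the risk is a factor $1+o(1)$ as soon as $\ln(1/\delta)$ outweighs $D_\tau$.

### 4.2 Questions whose Answers Name Arms

The same guarantee extends to problems in which the answer moves with the labels.

**Definition 14.** A *symmetric identification problem with $J$ marks* consists of:

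- a permutation-invariant set of instances $\mathcal O\subseteq I^K$;
- a map $\chi:\mathcal O\to\{1,\dots,J\}^K$ that commutes with permutations;
- a permutation-invariant family of answers $i\subseteq\{1,\dots,J\}^K$.

Answer $i$ is correct for $\lambda$ when $\chi(\lambda)\in i$.

Two marks suffice for finding the best arm, an $\varepsilon$-good arm, the top $k$ arms or the arms above a threshold. They also cover the versions of these problems that tolerate some misclassified arms.

Let $E(i,\lambda)$ be the set of shuffles under which $i$ is wrong. Define

$$
L_t^i(\lambda)=\operatorname{per}_\ell^{E(i,\lambda)}(\lambda),\qquad\Lambda_t=\max_i\ \inf_{\lambda\in\mathcal O}\ \ln\frac{L_t^*}{L_t^i(\lambda)}.
$$

We stop at $\tau_\delta=\inf\{t:\Lambda_t\ge\ln(1/\delta)+D_t\}$ and return a maximising answer $\hat\imath$.

**Theorem 15.** *Under every sampling rule, this procedure is $\delta$-correct. Let $\tau$ be the stopping time of any $e^{-y}$-correct competitor with the same sampling rule. Then, for all $\mu\in\mathcal O$ and $0\le z\le y$,*

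$$
\mathbb P_\mu\Big(\tau<\tau_\delta,\ \ \sqrt{y-z}\ge\sqrt{\ln(1/\delta)}+(J+1)\sqrt{D_\tau}\Big)\le e^{-z}.
$$

*Proof.* On $\{\tau_\delta=t\}$, Lemma 12(a) gives
$$
L_t^{\hat\imath}(\mu)\le\delta e^{-D_t}L_t^*\le\delta\int L_t\,d\pi_{I^K}.
$$
Integrating against $Q_t$ and summing over $t$ bounds the error probability by $\delta$.

For the comparison, we attach to each mean its mark, and regard $\mathcal O$ as a subset of $(I\times\{1,\dots,J\})^K$. For each space $\mathcal V$ of Lemma 11, let $\mathcal V'$ be spanned by the products $f\mathbf 1_j$, where $f\in\mathcal V$ and $\mathbf 1_j$ indicates mark $j$. Its dimension is $J\dim\mathcal V$. For non-negative $f\in\mathcal V^K$,

$$
\operatorname{per}_f^{E(i,\lambda)}(\lambda)=\sum_{(j_1,\dots,j_K)\notin i}\operatorname{per}_{(f_a\mathbf 1_{j_a})_a}(\lambda,\chi(\lambda)).
$$

Lemma 4 therefore applies to this function of $\lambda$, with a prior that does not depend on $i$. Put $\pi=\sum_{\mathcal V}p(\mathcal V)\,\pi_{\mathcal O,\mathcal V'}$. We repeat the proof of Lemma 12(a) with $E=E(i,\lambda)$ and the dimension multiplied by $J$. For every $i$ and $\lambda\in\mathcal O$ such that $R=\ln(L_t^*/L_t^i(\lambda))$ is finite, it gives

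$$
\int L_t^i\,d\pi\ge L_t^*\,e^{-R-J(D_t+\sqrt{D_tR})}\ge L_t^*\,e^{-(\sqrt R+J\sqrt{D_t})^2}.
$$

On the event in the statement, $\Lambda_\tau<\ln(1/\delta)+D_\tau$. So for the competitor's answer $i$, some $\lambda\in\mathcal O$ has $\sqrt R+J\sqrt{D_\tau}\le\sqrt{y-z}$. Hence $L_\tau(\mu)\le e^{y-z}\int L_\tau^i\,d\pi$.

By (4), the probability of the event is at most $e^{y-z}$ times the competitor's error probability integrated against $\pi$. This is at most $e^{-z}$. $\blacksquare$

Unlike $Z_t$, the statistic $\Lambda_t$ is not given by a convex program. For best arm identification, the rank-two threshold of Kaufmann and Koolen is already logarithmic in $K$. The gain concerns problems of large rank, such as those that tolerate a fraction of errors.

## 5 Projected Confidence Intervals

For a symmetric function $f:I^K\to\mathbb R$, let $\mathcal I_t=\{f(\lambda):G_\lambda\in\mathcal C_t(\delta)\}$. With probability at least $1-\delta$, we have $f(\mu)\in\mathcal I_t$ for all $t$ and all such $f$. A procedure designed for one function cannot localise it much better.

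**Corollary 16.** *Let $\mathcal J$ be any interval, reported at a stopping time $\tau$, that misses $f(\lambda)$ with probability at most $e^{-y}$ under every $\lambda$. For every $\mu$, every fixed interval $A$ and $0\le z\le y$, with $\mathcal E$ as in (8),*

$$
\mathbb P_\mu\big(\mathcal E,\ \ \mathcal J\subseteq A,\ \ \mathcal I_\tau\not\subseteq A\big)\le e^{-z}.
$$

*Proof.* Apply Theorem 6 to $\mathcal G=\{G_\lambda:f(\lambda)\notin A\}$ and the test that rejects at time $\tau$ if $\mathcal J\subseteq A$. $\blacksquare$

### 5.1 The Average

Consider Gaussian or Bernoulli arms. The first $n$ observations of each arm are independent under any sampling rule. Their average gives a competitor of length $O(\sqrt{y/(nK)})$.

Fix $n$ and $\bar D\ge1$, and take $z=\ln(1/\delta)$ and $\sqrt y=2\sqrt z+4\sqrt{\bar D}$. Corollary 16 gives the following at any stopping time $\tau$, with probability at least $1-2\delta$. If every arm has at least $n$ pulls and $D_\tau\le\bar D$, then

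$$
\operatorname{diam}\mathcal I_\tau\le C\sqrt{\frac{\ln(1/\delta)+\bar D}{nK}}.
$$

The ellipse interval of Kaufmann and Koolen has length at least of order $\sqrt{(\ln(1/\delta)+K)/t}$. With comparable counts, $k$ distinct means and fixed $\delta$, we gain a factor $\sqrt{K/k}$ up to logarithms.

Projecting the whole set $\mathcal C_t(\delta)$, rather than only its histograms, is a convex program. Rounding moves the average by at most $|I|/K$, so by Theorem 6 this adds at most $2|I|/K$ to the bound.

### 5.2 The Minimum

Let $\hat l_t(u)$ be the supremum of $\sum_a\ln\int\ell_a\,dH$ over probability measures $H$ on $I\cap[u,\infty)$. This is a concave maximisation. By (5) and Theorem 5,

$$
\mathrm U_t=\sup\Big\{u\in I:\ \sqrt{\hat l_t(\min I)-\hat l_t(u)}<\sqrt{\ln(1/\delta)}+2\sqrt{D_t}\Big\}
$$

is a time-uniform upper confidence bound on $\min_a\mu_a$. It needs no weights on subsets of arms.

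Roundings of a measure on $[u,\infty)$ stay in $[u,\infty)$, so Theorem 6 applies with no rounding loss. Fix $u$ and any upper confidence bound of risk $e^{-y}$. Except with probability $e^{-z}$, if that bound is below $u$ and $\mathcal E$ holds, then $\mathrm U_\tau\le u$. This is true whether one arm or most arms lie near the minimum, and however they were sampled.

## 6 Conclusion

After one shuffle of the labels, a single convex statistic measures the evidence about every hypothesis on the histogram of the means. It is valid uniformly in time under all sampling rules, and no test improves on it by more than the number of distinguishable arms allows.

Three questions remain open. The constant $C_0$ is not explicit and depends on a compact parameter range. We have no efficient way to compute the statistic of Section 4.2. Finally, our results optimise inference for a given sampling rule and do not say how to choose that rule.

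## Appendix A. Proof of Lemma 11

Write $m=m_t$ and $h=h_t\ge1$. All lengths and polynomials refer to the natural parameter. Put

$$
u=1+\sqrt{R/(mh)},\qquad U=u+2\ln K,\qquad j=\lfloor(R+2)/u\rfloor.
$$

**Step 1: few arms are matched to an implausible mean.** Give each permutation the weight $\omega(\sigma)=\frac1{K!}\prod_a\ell_a(\lambda_{\sigma(a)})$. Let $\mathcal M$ be a partial matching of labels $a$ to coordinates $b$. For each $(a,b)\in\mathcal M$, replace $\lambda_b$ by a point at which $\ell_a=1$. The resulting instance has likelihood at most $L_t^*$. Keeping only the permutations that extend $\mathcal M$, we get

$$
\sum_{\sigma\supseteq\mathcal M}\omega(\sigma)\prod_{(a,b)\in\mathcal M}e^{c_a(\lambda_b)}\le L_t^*.
$$

Multiply by $K^{-2|\mathcal M|}$ and sum over $\mathcal M$. Since each $\mathcal M$ is a subset of the $K^2$ pairs,

$$
\sum_\sigma\omega(\sigma)\prod_a\big(1+K^{-2}e^{c_a(\lambda_{\sigma(a)})}\big)\le(1+K^{-2})^{K^2}L_t^*\le eL_t^*.
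$$

Call $a$ an *outlier* of $\sigma$ if $c_a(\lambda_{\sigma(a)})>U$. Each outlier contributes a factor larger than $e^u$ to the product. So the permutations with more than $j$ outliers have total weight at most
$$
e^{-R-1}L_t^*=e^{-1}\operatorname{per}_\ell^E(\lambda).
$$

There are at most $(K+1)^j$ sets of at most $j$ labels. Hence there is a set $\mathcal B$ with $|\mathcal B|\le j$ such that the permutations in $E$ with outlier set $\mathcal B$ have total weight at least

$$
\tfrac12(K+1)^{-j}\operatorname{per}_\ell^E(\lambda).\tag{9}
$$

**Step 2: minorants for the outliers.** For $a\in\mathcal B$, the ratio of $\ell_a$ to $e^{\theta\lfloor S_a\rfloor-N_a\psi(\theta)}$ varies over $\Theta$ by a factor of at most $e^{|\Theta|}$. So some multiple $f_a$ of the latter function satisfies $e^{-|\Theta|}\ell_a\le f_a\le\ell_a$.

**Step 3: a small family of windows.** For an interval $P$ and $\rho>1$, let $\mathcal E_\rho(P)\subset\mathbb C$ be its closed Bernstein ellipse. The foci are the endpoints of $P$, and the semi-axes sum to $\rho|P|/2$. Fix $\rho$ so close to $1$ that $\psi$ is analytic near $\mathcal E_\rho(\Theta)$. By convexity, $\mathcal E_\rho(P)\subseteq\mathcal E_\rho(\Theta)$ whenever $P\subseteq\Theta$.

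Let $\hat\theta_a$ minimise $c_a$ on $\Theta$, and put $s_a=|c_a'(\hat\theta_a)|$. Let $v=\min_\Theta\ddot\psi>0$ and $V=\max_{\mathcal E_\rho(\Theta)}|\ddot\psi|$. Taylor's formula and the optimality of $\hat\theta_a$ give

$$
\begin{aligned}
c_a(\theta)&\ge s_a|\theta-\hat\theta_a|+\tfrac v2N_a|\theta-\hat\theta_a|^2&&\text{on }\Theta,\\
|c_a(\theta)|&\le s_a|\theta-\hat\theta_a|+\tfrac V2N_a|\theta-\hat\theta_a|^2&&\text{on }\mathcal E_\rho(\Theta).
\end{aligned}\tag{10}
$$

The set $P_a=\{c_a\le U\}$ is an interval containing $I_a$. Let $w_a$ be its length. Since $|c_a'|\le Ce^h$ on $\Theta$, we have $w_a\ge|I_a|\ge e^{-h}/C$. So the integer $g_a\ge0$ defined by $w_a\le2^{-g_a}|\Theta|<2w_a$ is at most $Ch$.

For finitely many closed intervals, the largest number of pairwise disjoint ones equals the smallest number of points that meet them all. Fix $m$ points that meet all the $I_a$. For each point and each generation $g$, fix a dyadic subinterval of $\Theta$ of generation $g$ that contains it.

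Each $P_a$ contains one of these points. Let $P_a'$ be the union of that point's generation-$g_a$ interval and its neighbours in $\Theta$. Then $P_a\subseteq P_a'$ and $|P_a'|\le6w_a$. There are at most $Cmh$ distinct windows $P_a'$.

**Step 4: minorants for the other arms.** We use local polynomial approximation, as is usual for mixture models (Ghosal and van der Vaart, 2001). Let $a\notin\mathcal B$. Some point of $P_a$ is at distance at least $w_a/2$ from $\hat\theta_a$, so the first line of (10) gives $s_aw_a+N_aw_a^2\le CU$. The second line then gives $|c_a|\le C_1U$ on $\mathcal E_\rho(P_a')$.

Bernstein's theorem (Trefethen, 2013, Theorem 8.2) states that a function which is analytic and bounded by $M$ on $\mathcal E_\rho(P)$ is approximated on $P$ by a polynomial of degree $n$, with error at most $2M\rho^{-n}/(\rho-1)$. Apply it to $\ell_a$ with $M=e^{C_1U}$.

Since $U\ge1+2\ln K$, degree $n=\lceil C_2U\rceil$ gives a real polynomial $p_a$ within $\varepsilon=e^{-C_1U}/(2K)$ of $\ell_a$ on $P_a'$. Put $f_a=(p_a-\varepsilon)\mathbf 1_{P_a'}$. Because $\ell_a\ge2K\varepsilon$ on $P_a'$,

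$$
0\le f_a\le\ell_a\ \text{ on }\Theta,\qquad f_a\ge(1-1/K)\,\ell_a\ \text{ on }P_a.
$$

**Step 5: counting.** Let $\mathcal V$ be spanned by the constants, the polynomials of degree at most $n$ restricted to each window, and the functions from Step 2. Then
$$
\dim\mathcal V\le C(mhU+j).
$$

The space is described by a finite list of integers: the degree $n$, two integers per window and two per outlier. The integers for windows and outliers are at most $e^{Ch}$ in absolute value. Take as our family all spaces described by such lists, of any size.

Fix a prefix code that spends $O(\ln(2+|k|))$ bits on each integer $k$ of a list, and let $p(\mathcal V)=2^{-\text{code length}}$. Kraft's inequality gives $\sum p(\mathcal V)\le1$. For the space just constructed,
$$
\ln(1/p(\mathcal V))\le C(U+mh^2+jh).
$$

If $\sigma$ has outlier set $\mathcal B$, then $\lambda_{\sigma(a)}\in P_a$ for every $a\notin\mathcal B$. Steps 2 and 4, together with (9) and $(1-1/K)^K\ge\frac14$, give

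$$
\ln\frac{\operatorname{per}_\ell^E(\lambda)}{\operatorname{per}_f^E(\lambda)}\le\ln8+j\big(\ln(K+1)+|\Theta|\big).
$$

The left side of (6) is therefore at most $C(mh^2U+jh)$. By the choice of $u$, this is at most $C'\big(mh^3+\sqrt{mh^3R}\big)$. Taking $C_0=\max\{1,C'^2\}$ completes the proof. $\blacksquare$

## Appendix B. Remaining Proofs

**Proof of Proposition 7.** Take $m_t$ pairwise disjoint intervals $I_a$. At most two of them contain an endpoint of $\Theta$. For the others $s_a=0$, so (10) gives $|I_a|\ge N_a^{-1/2}/C$. Hence $\sum N_a^{-1/2}\le C$ over these arms. This proves the bound in terms of $\max_aN_a$. Hölder's inequality gives

$$
m_t-2\le\Big(\sum N_a^{-1/2}\Big)^{2/3}\Big(\sum N_a\Big)^{1/3}\le Ct^{1/3}.
$$

For the last claim, let $\theta_a$ be the true parameter behind label $a$. Apply Chernoff's inequality with a union bound over arms and counts. With probability at least $1-\eta$, for all $a$ and $t\ge1$,
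$$
c_a(\theta_a)\le\gamma_t:=\ln(2Kt(t+1)/\eta).
$$

By convexity of $c_a$, the interval $I_a$ then lies within distance $(\gamma_t+1)|I_a|$ of $\theta_a$. So for each distinct mean and each $w$, at most $4(\gamma_t+1)$ pairwise disjoint intervals have length in $[w,2w)$. All lengths lie in $[e^{-h_t}/C,|\Theta|]$, which is covered by $Ch_t$ such ranges. $\blacksquare$

**Proof of Proposition 9.** Let $n=256K^3$. Let $\lambda$ have a group of $K/k$ arms at each point $i/(k+1)$, for $i=1,\dots,k$. Obtain $\mu^\omega$ by shifting group $i$ by $\frac14\omega_i\sqrt{k/(nK)}$.

Suppose first that the groups are revealed. The standardised group averages are then sufficient. Their law is $\mathcal N(0,\mathrm{Id}_k)$ under $\lambda$ and $\mathcal N(\omega/4,\mathrm{Id}_k)$ under $\mu^\omega$. The midpoint test has both errors at most $e^{-k/128}$.

Assigning each arm to the nearest point $i/(k+1)$ recovers the groups, except with probability $2Ke^{-n/(32(k+1)^2)}\le e^{-K}$. This proves part 1.

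For part 2, we may again reveal the groups. The likelihood ratio of the uniform mixture over $\omega$ has second moment $\cosh(1/16)^k\le e^{k/512}$ under $\lambda$. By the Cauchy–Schwarz inequality, the level $\alpha$ satisfies $(1/2)^2\le\alpha\,e^{k/512}$. $\blacksquare$

**Proof of Proposition 10.** We build a second experiment. Give each arm one of three types, independently. The last five columns of the table show the joint probability of the type and the final value of $(N_a,S_a)$, multiplied by $192$.

| Probability | Mean | Second pull | (1,0) | (1,1) | (2,0) | (2,1) | (2,2) |
|---|---|---|---|---|---|---|---|
| 49/192 | 3/7 | if the first outcome is 1 | 28 | 0 | 0 | 12 | 9 |
| 27/192 | 1/3 | always | 0 | 0 | 12 | 12 | 3 |
| 116/192 | 18/29 | never | 44 | 72 | 0 | 0 | 0 |

The column totals are $72,72,12,24,12$. This is also the law of $(N_a,S_a)$ in the experiment of the statement. So $\mathcal J$ has the same law in both experiments.

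Given the types, the second experiment is a fixed instance with a legitimate sampling rule and stopping time. Its average mean converges in probability to $(21+9+72)/192=17/32$. Hence, with probability at least $1-2\delta-o(1)$, the interval $\mathcal J$ contains both $\frac12$ and a point above $\frac12+\frac1{33}$. $\blacksquare$
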